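\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb, enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{master}{Master}[section]
\newtheorem{definition}[master]{Definition}
\newtheorem{theorem}[master]{Theorem}
\newtheorem{lemma}[master]{Lemma}
\newtheorem{proposition}[master]{Proposition}
\newtheorem{corollary}[master]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[master]{Example}
\newtheorem{remark}[master]{Remark}
\newtheorem{algorithm}[master]{Algorithm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\sa}{\mathrm{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}
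\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Max}{Max}

\title{A noncommutative maximum and capacity criteria for minimal upper bounds in C*-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimal upper bounds in the \emph{Loewner order} are usually obtained by counting dimensions or by Zorn's lemma, and neither method is available in a general C*-algebra. We prove that every non-empty finite or countable compact set of Hermitian elements of any C*-algebra nevertheless has a minimal upper bound, which can be chosen to remain minimal in every representation. For $k$ Hermitian contractions, an explicit iteration produces such a \emph{noncommutative maximum}. Its rate of convergence and its H\"older modulus in the operator norm depend only on $k$. For infinite families, existence is tied to potential theory. In any unital C*-algebra, it holds for Lipschitz families indexed by a compact metric space of zero \emph{logarithmic capacity}. For unital locally subhomogeneous C*-algebras, we find the exact condition: all Lipschitz families indexed by $T$ in all such algebras, separable or not, have minimal upper bounds if and only if $T$ has zero \emph{Newtonian capacity}. The same condition determines the index spaces for which a theorem of Akemann and Weaver extends to all Lipschitz families of commuting operators.
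\end{abstract}

\section{Introduction} \label{sec:introduction}

Hermitian matrices, and more generally Hermitian elements of a C*-algebra, are compared by the \emph{Loewner order}, in which $A\le B$ means that $B-A$ is positive. The maximum of two numbers has no exact counterpart in this order. Sherman \cite{sherman} showed that the order is a lattice only when the algebra is commutative, and Kadison \cite{kadison} showed that two operators on a Hilbert space have a least upper bound only when they are comparable. The natural substitute for a maximum is a \emph{minimal} upper bound, that is, an upper bound with no other upper bound below it.

For finitely many matrices, a good deal is known. Ando \cite{ando} characterized the minimal upper bounds of a pair by the vanishing of a parallel sum. Stott \cite{stott} and Gaubert and Stott \cite{gaubertstott} described minimality by means of null spaces and weighted traces. Humeniuk, Jarry-Bolduc, Pascua and Williams \cite{hjpw} reach a minimal upper bound of $n\times n$ matrices by at most $n$ subtractions of rank one, and Ma \cite{ma} gives a related finite procedure which subtracts parallel sums. Both algorithms stop because a dimension drops at each step. The authors of \cite{hjpw} ask what can be done for infinite sets and in infinite dimensions, and they propose a study of the numerical behaviour of such methods.

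On an infinite-dimensional Hilbert space, Zorn's lemma provides minimal upper bounds, and G\"unther and Klotz \cite{gk} characterize those of a finite set through operator ranges. Zorn's lemma relies here on strong limits, so it does not yield a bound in the C*-algebra generated by the given operators. Two cases of this finer problem are classical. Akemann and Weaver \cite{aw} proved that the pointwise maximum of finitely many \emph{commuting} Hermitian operators is minimal in any von Neumann algebra containing them, and that this can fail for infinitely many. Applied to $\pm(A_1-A_2)/2$, their theorem shows that $(A_1+A_2+|A_1-A_2|)/2$ is a minimal upper bound for any \emph{pair}. To our knowledge, it was not known whether three Hermitian elements of a C*-algebra must have a minimal upper bound.

The main goal of this paper is to answer this question, and to find out how large an infinite family may be before the answer changes. We call an upper bound \emph{universally minimal} if it is minimal in every representation of the algebra. We prove the following.
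\begin{itemize}
\item In every unital C*-algebra, a Lipschitz family indexed by a compact metric space of zero logarithmic capacity has a universally minimal upper bound (Theorem \ref{thm:flow}). This includes all non-empty finite sets and countable compact sets.
\item For $k$ Hermitian contractions, such a bound is computed to accuracy $\varepsilon$ in $O(k\log(1/\varepsilon))$ iterations, whatever the dimension. It is a symmetric function of the data, it equals the pointwise maximum on commuting data, and it is H\"older continuous with constants independent of the dimension (Theorem \ref{thm:max}). In contrast, the upper bounds of least trace and of least determinant have no dimension-free modulus of continuity, already for six matrices (Example \ref{eg:tree}).
\item All Lipschitz families indexed by a compact metric space $T$, in all unital locally subhomogeneous C*-algebras, have minimal upper bounds if and only if $T$ has zero Newtonian capacity. This is also the exact condition for the Akemann--Weaver theorem to hold for all commuting Lipschitz families indexed by $T$ (Theorem \ref{thm:threshold}). In these algebras, Lipschitz curves therefore always have minimal upper bounds, while Lipschitz surfaces need not. The algebras in which we exhibit families with no minimal upper bound are nonseparable.
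\end{itemize}
For arbitrary C*-algebras, the exact condition on $T$ lies between the two capacity conditions, and we do not determine it. We do determine it when the families are only required to be continuous: $T$ must be countable (Corollary \ref{cor:countable}).

Several of our tools have a history. Parallel sums are subtracted repeatedly in \cite{ma}, and earlier by Arlinski\u{\i} \cite{arlinskii}, who studied strong limits of such an iteration for two operators. What we add is a convergence estimate in norm and the link with capacity. Lemma \ref{lem:evans} is a form of Evans' theorem \cite{evans,landkof}, and Lemma \ref{lem:centre} starts from the barrier function of determinant maximization \cite{vbw}.

Section \ref{sec:preliminaries} fixes the notation and collects the facts we need about minimality and capacity. Section \ref{sec:main} contains a criterion for universal minimality, the three theorems and the example. Section \ref{sec:conclusion} lists the questions that remain open.

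\section{Preliminaries} \label{sec:preliminaries}

Unless stated otherwise, $\A$ is a unital C*-algebra with identity $\Id$, and representations are unital. Its Hermitian part is written $\A^\sa$. We write $X>0$ when $X$ is positive and invertible, and $X<Y$ when $Y-X>0$. The bounded operators on a Hilbert space $\Hil$ are denoted by $\Bd(\Hil)$, and $\e\e^\ast$ is the operator $\vv\mapsto\langle \vv,\e\rangle\e$. We often use that inversion reverses the order on positive invertible elements.

The letter $T$ stands for a non-empty compact metric space with metric $d$, and $\Prob(T)$ for its Borel probability measures with the weak* topology. A \emph{family} indexed by $T$ is a norm continuous map $t\mapsto A_t$ from $T$ to $\A^\sa$. A compact subset of $\A^\sa$ is a Lipschitz family indexed by itself. An element $B\in\A^\sa$ is an \emph{upper bound} if $B\ge A_t$ for all $t$, and a \emph{strict} upper bound if $B>A_t$ for all $t$. In the second case, compactness gives $\eta>0$ with $B-A_t\ge\eta\Id$ for all $t$. Hence the strict upper bounds form an open subset of $\A^\sa$. It contains all large multiples of $\Id$.

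\begin{definition}[Defect and universal minimality]
The \emph{defect} $\df(B)$ of an upper bound $B$ is the supremum of $\|R\|$ over all representations $\pi:\A\to\Bd(\Hil)$ and all $R\in\Bd(\Hil)$ such that
\[
0\le R\le \pi(B-A_t)\quad\text{for all }t\in T.
\]
We say that $B$ is \emph{universally minimal} if $\df(B)=0$.
\end{definition}

Thus $B$ is universally minimal exactly when $\pi(B)$ is a minimal upper bound for the family $\pi(A_t)$ in $\Bd(\Hil)$, for every $\pi$. Taking $\pi$ faithful shows that $B$ is then minimal in $\A$.

\begin{lemma}\label{lem:defect}
If $C\le B$ are upper bounds for a family, then $\df(C)\le\df(B)$ and $\|B-C\|\le\df(B)$. Consequently, a decreasing sequence of upper bounds whose defects tend to zero converges in norm to a universally minimal upper bound.
\end{lemma}

\begin{proof}
The first inequality is clear from the definition. For the second, note that $0\le B-C\le B-A_t$ and use a faithful representation. The second inequality shows that the sequence is Cauchy. Its limit is an upper bound lying below every term, so it has defect zero by the first.
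\end{proof}

The following example shows why Zorn's lemma cannot be used, and why our constructions start from strict upper bounds.

\begin{example}
Let $\A$ be the algebra of convergent sequences of $2\times2$ matrices, and let $P$ be a constant sequence equal to a rank one projection $p$. Let $Q=(q_n)$ be a sequence of rank one projections converging to $p$, with $q_n=p$ exactly when $n$ is even. The upper bounds for $\{-P,-Q\}$ below the upper bound $0$ are the sequences $(-c_np)$ with $0\le c_n\le1$, with $c_n=0$ for odd $n$, and with $c_n\to0$. Some even term $c_n$ can always be increased. So no minimal upper bound lies below $0$.
\end{example}

\begin{definition}[Zero capacity]
Let $\kappa(r)=\log(1+1/r)$ or $\kappa(r)=1/r$, with $\kappa(0)=\infty$. Suppose that
\[
\iint \kappa(d(s,t))\,d\nu(s)\,d\nu(t)=\infty\quad\text{for every }\nu\in\Prob(T).
\]
Then we say that $T$ has \emph{zero logarithmic capacity} in the first case, and \emph{zero Newtonian capacity} in the second.
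\end{definition}

The first property implies the second. Neither changes when $d$ is multiplied by a constant, so in the proofs we may assume that $\|A_s-A_t\|\le d(s,t)$ for a Lipschitz family.

A countable space has zero logarithmic capacity, since every $\nu$ has an atom. If $T$ can be split into $N(r)$ Borel sets of diameter less than $r$, then $(\nu\times\nu)\{d<r\}\ge1/N(r)$ by the Cauchy--Schwarz inequality. The double integral is then at least $\int_0^1|\kappa'(r)|N(r)^{-1}\,dr$. It follows that sufficiently thin Cantor sets have zero logarithmic capacity, and that $[0,1]$ has zero Newtonian capacity. On the other hand, Lebesgue measure shows that the Newtonian capacity is not zero for the square $[0,1]^2$, or for $[0,1]$ with the metric $|s-t|^\alpha$ where $0<\alpha<1$.

We include a proof of the following classical fact, as we need it for general metric spaces.

\begin{lemma}[cf.\ \cite{evans,landkof}]\label{lem:evans}
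Suppose that $T$ has zero capacity for one of the two kernels $\kappa$.
\begin{enumerate}[label=(\arabic*)]
\item For every $N>0$, there is a finitely supported $\mu\in\Prob(T)$ such that $\int\kappa(d(s,t))\,d\mu(t)>N$ for all $s\in T$.
\item There is $\mu\in\Prob(T)$ such that $\int\kappa(d(s,t))\,d\mu(t)=\infty$ for all $s\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $\delta>0$, put $\kappa_\delta(s,t)=\kappa(d(s,t)+\delta)$ and $E_\delta(\nu)=\iint\kappa_\delta\,d\nu\,d\nu$. The functions $E_\delta$ are continuous on the compact space $\Prob(T)$, and they increase pointwise to $\infty$ as $\delta\downarrow0$. So $E_\delta>N+1$ everywhere for some $\delta$. Let $\nu$ minimize $E_\delta$. Differentiating along the segment from $\nu$ to the point mass at $s$ gives
\[
\int\kappa_\delta(s,t)\,d\nu(t)\ge E_\delta(\nu)>N+1 .
\]
Split $T$ into finitely many small Borel sets, and move the mass of each to one of its points. Since $\kappa_\delta$ is uniformly continuous, this changes the left side by less than $1$ for all $s$, if the sets are small enough. Finally, $\kappa(d(s,t))\ge\kappa_\delta(s,t)$.

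(2) Take $\mu=\sum_{j\ge1}2^{-j}\mu_j$, where $\mu_j$ is given by (1) with $N=4^j$.
\end{proof}

\begin{definition}[Locally subhomogeneous algebra]
A C*-algebra is \emph{subhomogeneous} if the dimensions of its irreducible representations have a finite upper bound. We call $\A$ \emph{locally subhomogeneous} if, for every $\varepsilon>0$, every finite subset of $\A$ lies within distance $\varepsilon$ of some subhomogeneous C*-subalgebra. \emph{Locally finite-dimensional} algebras are defined in the same way.
\end{definition}

Separability is not assumed. The locally subhomogeneous algebras include the commutative algebras, the AF algebras, and the closures of all increasing unions of subhomogeneous algebras.

\section{Main Results} \label{sec:main}

The null spaces used in \cite{stott,hjpw} may all be trivial in infinite dimensions, so we measure the distance from minimality by a harmonic mean. For a strict upper bound $B$ and $\mu\in\Prob(T)$, let
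\[
H_\mu(B)=\left(\int_T(B-A_t)^{-1}\,d\mu(t)\right)^{-1}.
\]
The integrand is norm continuous, so $H_\mu(B)$ is a positive invertible element of $\A$. The map $H_\mu$ is continuously differentiable on the open set of strict upper bounds.

\begin{proposition}\label{prop:criterion}
Let $B$ be an upper bound for a family $(A_t)_{t\in T}$.
\begin{enumerate}[label=(\arabic*)]
\item If $B$ is strict, then $\df(B)\le\|H_\mu(B)\|$ for every $\mu\in\Prob(T)$.
\item In general, $\df(B)=\inf\{\|H_\mu(B+\eta\Id)\| \mid \mu\in\Prob(T),\ \eta>0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Delta_t=B-A_t$.

(1) Choose $\eta>0$ with $\Delta_t\ge\eta\Id$ for all $t$, and suppose that $0\le R\le\pi(\Delta_t)$ for all $t$. For $x>0$, we have $R+x\eta\Id\le(1+x)\pi(\Delta_t)$. Inverting, integrating and inverting again gives $R+x\eta\Id\le(1+x)\pi(H_\mu(B))$. Let $x\to0$.

(2) Let $c$ be the infimum. By (1) and Lemma \ref{lem:defect}, $\df(B)\le c$. Suppose that $c>0$, and fix $\eta>0$. For every $\mu$, there is a state $\varphi$ with
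\[
\int\varphi\big((\Delta_t+\eta\Id)^{-1}\big)\,d\mu(t)\le 1/c .
\]
The left side is affine and weak* continuous in each of $\varphi$ and $\mu$. By the minimax theorem, a single state satisfies $\varphi((\Delta_t+\eta\Id)^{-1})\le1/c$ for all $t$. The states with this property form a compact set which shrinks as $\eta$ decreases, so one state $\varphi$ works for all $\eta$. Let $\pi$ be its GNS representation, with cyclic unit vector $\e$. By the Cauchy--Schwarz inequality,
\[
c\,|\langle\vv,\e\rangle|^2\le\langle\pi(\Delta_t+\eta\Id)\vv,\vv\rangle
\]
for all $\vv$, $t$ and $\eta$. Hence $c\,\e\e^\ast\le\pi(\Delta_t)$ for all $t$, and $\df(B)\ge c$.
\end{proof}

Our first construction lowers $B$ at the speed $H_\mu(B)$. This forces $H_\mu(B)$ to decay exponentially. The danger is that $B$ may cease to be strict after a finite time, and zero logarithmic capacity rules this out.

\begin{theorem}\label{thm:flow}
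Let $T$ have zero logarithmic capacity, and let $\mu$ be given by Lemma \ref{lem:evans}.(2) for the logarithmic kernel. Let $(A_t)_{t\in T}$ be a Lipschitz family in any unital C*-algebra $\A$, with a strict upper bound $B_0$. Then the equation
\[
B'(\tau)=-H_\mu(B(\tau)),\qquad B(0)=B_0,
\]
has a solution in the strict upper bounds for all $\tau\ge0$. It decreases to a universally minimal upper bound $M\in\A$, and
\[
0\le B(\tau)-M\le e^{-\tau}H_\mu(B_0).
\]
\end{theorem}

\begin{proof}
Since $H_\mu$ is locally Lipschitz, there is a unique solution on a maximal interval $[0,\tau_\ast)$. Along it, write $\Delta_t=B-A_t$, $H=H_\mu(B)$ and $F=H^{-1}=\int\Delta_t^{-1}d\mu(t)$. We have $F'=\int\Delta_t^{-1}H\Delta_t^{-1}d\mu(t)$ and $FHF=F$. Therefore
\begin{equation}\label{eq:variance}
F'-F=\int(\Delta_t^{-1}-F)\,H\,(\Delta_t^{-1}-F)\,d\mu(t)\ge0 .
\end{equation}
So $e^{-\tau}F(\tau)$ is increasing, and
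\begin{equation}\label{eq:decay}
H(\tau)\le e^{-\tau}H(0).
\end{equation}

We now show that $\tau_\ast=\infty$. Assume that $\|A_s-A_t\|\le d(s,t)$, and fix $s\in T$. For $x>0$, put
\[
\Lambda(x)=\int\log(x+d(s,t))\,d\mu(t),\qquad
g(x)=\Lambda'(x)=\int\frac{d\mu(t)}{x+d(s,t)} .
\]
By the choice of $\mu$ and monotone convergence, $\Lambda(x)\to-\infty$ as $x\downarrow0$. From $\Delta_t\le\Delta_s+d(s,t)\Id$, we get $F\ge g(\Delta_s)$, and so $H\le g(\Delta_s)^{-1}$. Thus, as $\sigma\downarrow0$,
\[
\Delta_s(\tau+\sigma)\ge\Delta_s(\tau)-\sigma g(\Delta_s(\tau))^{-1}-o(\sigma)\Id .
\]
Let $u(\tau)>0$ be the least point of the spectrum of $\Delta_s(\tau)$, which is a locally Lipschitz function of $\tau$. For small $\sigma$, the function $x-\sigma/g(x)$ is increasing on $[u(\tau),\|\Delta_s(\tau)\|]$. It follows that $u'\ge-1/g(u)$ almost everywhere, and so
\[
\Lambda(u(\tau))\ge\Lambda(u(0))-\tau .
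\]
Suppose that $\tau_\ast<\infty$. Then $u$ is bounded away from zero on $[0,\tau_\ast)$. By \eqref{eq:decay}, $B(\tau)$ has a norm limit $B_\ast$ as $\tau\uparrow\tau_\ast$, and we have just shown that $B_\ast>A_s$. As $s$ was arbitrary, $B_\ast$ is strict. The solution then extends past $\tau_\ast$, a contradiction.

By \eqref{eq:decay}, the integral in $M=B_0-\int_0^\infty H(\tau)\,d\tau$ converges in norm, and the stated estimate holds. Proposition \ref{prop:criterion} gives $\df(B(\tau))\to0$, so $M$ is universally minimal by Lemma \ref{lem:defect}.
\end{proof}

\begin{corollary}\label{cor:finite}
In any C*-algebra, unital or not, every non-empty finite or countable compact set of Hermitian elements has a minimal upper bound that remains minimal in every representation.
\end{corollary}

\begin{proof}
The unital case is contained in Theorem \ref{thm:flow}. Otherwise, let $M$ be a universally minimal upper bound in the unitization. The quotient map onto $\C$ sends $M$ to a minimal upper bound for $\{0\}$, which is $0$. So $M$ lies in the original algebra.
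\end{proof}

For a finite set, the differential equation can be replaced by an iteration that uses only sums and inverses.

\begin{algorithm}\label{alg:main}
The input is a tuple $A_1,\ldots,A_k\in\A^\sa$ with $k\ge2$ and $\|A_i\|\le1$. Set $B_0=2\Id$. For $r=0,1,2,\ldots$:
\begin{enumerate}
\item Form the parallel sum $P_r=\big(\sum_{i=1}^k(B_r-A_i)^{-1}\big)^{-1}$.
\item Set $B_{r+1}=B_r-\frac12P_r$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:max}
For Hermitian contractions $A_1,\ldots,A_k$ in any unital C*-algebra, with $k\ge2$, Algorithm \ref{alg:main} is well defined and converges to a universally minimal upper bound $\Max(A_1,\ldots,A_k)$. Moreover:
\begin{enumerate}[label=(\arabic*)]
\item $\|B_r-\Max(A_1,\ldots,A_k)\|\le4\,(1+\frac1{2k})^{-r}$.
\item For any other Hermitian contractions $\tilde A_1,\ldots,\tilde A_k$ in the same algebra,
\[
\|\Max(A_1,\ldots,A_k)-\Max(\tilde A_1,\ldots,\tilde A_k)\|\le9\max_i\|A_i-\tilde A_i\|^{1/(6k)}.
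\]
\item The function $\Max$ is symmetric, commutes with unital $\ast$-homomorphisms, and equals the pointwise maximum on commuting tuples.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Suppose that $B_r$ is strict, and write $\Delta_i=B_r-A_i$ and $P=P_r$. Since $P\le\Delta_i$, the bound $B_{r+1}$ is strict as well. The inequality $(1-x)^{-1}\ge1+x$ on $[0,1)$ gives
\[
(\Delta_i-\tfrac12P)^{-1}\ge\Delta_i^{-1}+\tfrac12\Delta_i^{-1}P\Delta_i^{-1}.
\]
As in \eqref{eq:variance}, we have $\sum_i\Delta_i^{-1}P\Delta_i^{-1}\ge\frac1kP^{-1}$. Summing over $i$, we obtain $P_{r+1}\le qP_r$, where $q=(1+\frac1{2k})^{-1}$. Since $P_0\le\frac3k\Id$, this gives $\|P_r\|\le\frac3kq^r$. The distance from $B_r$ to the limit is therefore at most $\frac3{2k}(2k+1)q^r\le4q^r$. Proposition \ref{prop:criterion} with the uniform measure gives $\df(B_r)\le k\|P_r\|\to0$, so the limit is universally minimal.

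(2) Mark the quantities for the second tuple with a tilde, and put $\delta=\max_i\|A_i-\tilde A_i\|$. Suppose that at some step $\lambda^{-1}\Delta_i\le\tilde\Delta_i\le\lambda\Delta_i$ for all $i$, where $\lambda\ge1$. Then $\lambda^{-1}P\le\tilde P\le\lambda P$. Using $\frac12P\le\Delta_i-\frac12P$, we find
\begin{align*}
\tilde\Delta_i-\tfrac12\tilde P
&\le\lambda(\Delta_i-\tfrac12P)+(\lambda-\lambda^{-1})\tfrac12P\\
&\le(2\lambda-\lambda^{-1})(\Delta_i-\tfrac12P)
\le\lambda^3(\Delta_i-\tfrac12P).
\end{align*}
The same holds with the two tuples exchanged. At step $0$ we may take $\lambda=1+\delta$, so at step $r$ we may take $\lambda_r=(1+\delta)^{3^r}$. With $\alpha=1/(6k)$, it follows that
\[
\|P_r-\tilde P_r\|\le(1-\lambda_r^{-1})\tfrac3kq^r\le\min\{1,3^r\delta\}\,\tfrac3kq^r\le\tfrac3k\,\delta^\alpha(3^\alpha q)^r .
\]
Now $\log(1/q)\ge\frac1{2k+1}\ge\frac2{5k}$ and $\alpha\log3\le\frac1{5k}$. Hence $3^\alpha q\le e^{-1/(5k)}$ and $\sum_r(3^\alpha q)^r\le5k+1$. The two limits differ by at most $\frac3{2k}(5k+1)\delta^\alpha\le9\delta^\alpha$.

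(3) Each $B_r$ is symmetric in the $A_i$ and commutes with unital $\ast$-homomorphisms. If the $A_i$ commute, then the limit is a minimal upper bound in the commutative algebra $C^\ast(\Id,A_1,\ldots,A_k)$, where the pointwise maximum is the only one.
\end{proof}

\begin{remark}
We do not claim that the exponent in (2) is optimal. It cannot be replaced by $1$, with any constant, because $\Max(A,-A)=|A|$ and the absolute value is not Lipschitz in the operator norm \cite{kato}.
\end{remark}

We turn to larger index spaces. The idea is to solve an equation that involves only finitely many members of the family, and then to use capacity to show that the solution respects all the other members. The equation is provided by the next lemma, which is the only place where local subhomogeneity is used.

\begin{lemma}\label{lem:centre}
Let $\A$ be unital and locally subhomogeneous. Let $\Delta_1,\ldots,\Delta_m>0$ be in $\A$, let $\mu_1,\ldots,\mu_m>0$ have sum $1$, and let $0<\varepsilon\le1$. Then there is $X\in\A$ with $0<X<\Delta_i$ for all $i$ and
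\[
\frac\varepsilon2X\le\Big(\sum_{i=1}^m\mu_i(\Delta_i-X)^{-1}\Big)^{-1}\le2\varepsilon X .
\]
\end{lemma}

\begin{proof}
For $0<\eta<K$, put $w=\varepsilon\min_i\mu_i$ and $c=w\eta/(1+w)$. We first prove the following claim. If the $\Delta_i$ lie in a unital subhomogeneous algebra $\D$ and have spectra in $[\eta,K]$, then there is $X\in\D^\sa$ such that $X$ and all $\Delta_i-X$ have spectra in $[c,K]$, and
\begin{equation}\label{eq:centre}
X^{-1}=\varepsilon\sum_i\mu_i(\Delta_i-X)^{-1}.
\end{equation}

Suppose first that $\D$ is a full matrix algebra. The function
\[
\log\det X+\varepsilon\sum_i\mu_i\log\det(\Delta_i-X)
\]
tends to $-\infty$ at the boundary of the non-empty bounded open set where $0<X<\Delta_i$ for all $i$. So it has a maximum, at which \eqref{eq:centre} holds. Keeping one term of \eqref{eq:centre} gives $\Delta_i-X\ge wX$. Hence $X\le\Delta_i/(1+w)$ and $\Delta_i-X\ge c\Id$. Substituting this in \eqref{eq:centre} gives $X\ge c\Id$. The upper bounds by $K\Id$ are clear.

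Now let the irreducible representations of $\D$ have dimension at most $n$. For each such representation $\pi$, let $X_\pi$ be a solution for the matrices $\pi(\Delta_i)$, as just constructed. Let $f(x)=x+c^2/x$ on $[c,K]$, and extend $f$ continuously to the real line by constants. Then $f$ is Lipschitz with constant $\theta=1-c^2/K^2<1$. For Hermitian matrices $U$ and $V$, with eigenvalues $a_i,b_j$ and orthonormal eigenvectors $\uu_i,\vv_j$, the Hilbert--Schmidt norm satisfies
\[
\|f(U)-f(V)\|_2^2=\sum_{i,j}|f(a_i)-f(b_j)|^2|\langle\uu_i,\vv_j\rangle|^2\le\theta^2\|U-V\|_2^2 .
\]
Define $\Gamma:\D^\sa\to\D^\sa$ by
\[
\Gamma(Z)=\frac1{1+\varepsilon}\Big(f(Z)+\varepsilon\sum_i\mu_i\big(\Delta_i-f(\Delta_i-Z)\big)\Big).
\]
In each irreducible representation $\pi$, the same formula defines a $\theta$-contraction for the Hilbert--Schmidt norm. By \eqref{eq:centre} and the spectral bounds, this contraction fixes $X_\pi$. Therefore
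\[
\|\pi(\Gamma^r(0))-X_\pi\|\le\theta^rK\sqrt n\quad\text{for every irreducible }\pi .
\]
So $\Gamma^r(0)$ converges in $\D$ to an element $X$ with $\pi(X)=X_\pi$ for every irreducible $\pi$. This proves the claim.

For the lemma itself, choose $\eta$ and $K$ with $2\eta\Id\le\Delta_i\le\frac K2\Id$. Since $c$ does not depend on $\D$, we may then choose a subhomogeneous $\D\subseteq\A$ and $\tilde\Delta_i\in\D^\sa$ with $\|\tilde\Delta_i-\Delta_i\|\le c/2$. Adjoining $\Id$ keeps $\D$ subhomogeneous, and the $\tilde\Delta_i$ have spectra in $[\eta,K]$. Let $X$ be given by the claim for the $\tilde\Delta_i$. Because $\tilde\Delta_i-X\ge c\Id$, we have
\[
\tfrac12(\tilde\Delta_i-X)\le\Delta_i-X\le2(\tilde\Delta_i-X).
\]
The result now follows from \eqref{eq:centre} for the $\tilde\Delta_i$.
\end{proof}

\begin{proposition}\label{prop:step}
Let $T$ have zero Newtonian capacity, and let $(A_t)_{t\in T}$ be a Lipschitz family in a unital locally subhomogeneous C*-algebra. Below every strict upper bound $B$, there are strict upper bounds of arbitrarily small defect.
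\end{proposition}

\begin{proof}
Write $\Delta_t=B-A_t$ and $K=\max_t\|\Delta_t\|$. Since the family is Lipschitz and $B$ is strict, there is $L>0$ with
\begin{equation}\label{eq:relative}
\Delta_t\le(1+L\,d(s,t))\,\Delta_s\quad\text{for all }s,t\in T.
\end{equation}
Let $0<\varepsilon\le1$. By Lemma \ref{lem:evans}.(1), there is a probability measure $\mu$, with masses $\mu_i>0$ at points $t_1,\ldots,t_m$, such that
\begin{equation}\label{eq:potential}
\sum_i\frac{\mu_i}{d(s,t_i)}>\frac{2L}\varepsilon\quad\text{for all }s\in T.
\end{equation}
Apply Lemma \ref{lem:centre} to $\Delta_{t_1},\ldots,\Delta_{t_m}$ to obtain $X$, and put $D_t=X^{-1/2}\Delta_tX^{-1/2}$. Then $D_{t_i}>\Id$ for all $i$, and
\begin{equation}\label{eq:barrier}
\sum_i\mu_i(D_{t_i}-\Id)^{-1}\le\frac2\varepsilon\Id .
\end{equation}

We claim that $D_s>\Id$ for \emph{every} $s\in T$. If this fails for some $s$, then there is a state $\varphi$ with $\varphi(D_s)\le1$. By \eqref{eq:relative}, $0<\varphi(D_{t_i}-\Id)\le L\,d(s,t_i)$. Jensen's inequality gives
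\[
\varphi\big((D_{t_i}-\Id)^{-1}\big)\ge\frac1{L\,d(s,t_i)} .
\]
Applying $\varphi$ to \eqref{eq:barrier} now contradicts \eqref{eq:potential}.

Thus $B-X$ is a strict upper bound for the whole family. By Proposition \ref{prop:criterion} and Lemma \ref{lem:centre}, $\df(B-X)\le\|H_\mu(B-X)\|\le2\varepsilon K$.
\end{proof}

\begin{theorem}\label{thm:threshold}
For a non-empty compact metric space $T$, the following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $T$ has zero Newtonian capacity.
\item For every Lipschitz family indexed by $T$ in a unital locally subhomogeneous C*-algebra, every strict upper bound dominates a universally minimal upper bound.
\item Every Lipschitz family indexed by $T$ in a unital locally finite-dimensional C*-algebra, separable or not, has a minimal upper bound in that algebra.
\item For every Lipschitz family $(A_t)_{t\in T}$ of commuting Hermitian operators on a Hilbert space $\Hil$, the pointwise maximum, formed in the commutative algebra $C^\ast(\Id,A_t\mid t\in T)$, is a minimal upper bound in $\Bd(\Hil)$.
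\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). Starting from a strict upper bound $B_0$, Proposition \ref{prop:step} gives strict upper bounds $B_0\ge B_1\ge B_2\ge\cdots$ with $\df(B_r)\to0$. Lemma \ref{lem:defect} then gives (2). Clearly (2) implies (3). It also implies (4), because the pointwise maximum is the only minimal upper bound in a commutative algebra.

Suppose now that (1) fails. We show that (4) and (3) fail. Choose $\nu_0\in\Prob(T)$ whose potential $U(t)=\int d(t,x)^{-1}d\nu_0(x)$ satisfies $E=\int U\,d\nu_0<\infty$. Since $U$ is lower semicontinuous, the set $S=\{U\le2E\}$ is compact, and $\nu_0(S)\ge\frac12$. Let $\nu$ be the normalized restriction of $\nu_0$ to $S$. Its potential is at most $4E$ on $S$. If $t\in T$ and $s$ is a nearest point of $S$, then $d(s,x)\le2d(t,x)$ for all $x\in S$. Hence
\[
\int\frac{d\nu(x)}{d(t,x)}\le8E\quad\text{for all }t\in T.
\]
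Let $A_t$ be multiplication by $-d(t,\cdot)$ on $L^2(\nu)$. This is a commuting Lipschitz family with pointwise maximum $0$. Let $\e$ be the constant function $1$, and put $R=\e\e^\ast/(8E)$. For $v\in L^2(\nu)$, the Cauchy--Schwarz inequality gives
\[
\Big|\int v\,d\nu\Big|^2\le8E\int d(t,x)\,|v(x)|^2\,d\nu(x).
\]
This says that $-R\ge A_t$ for all $t$. So $0$ is not minimal, and (4) fails.

Next, let $J$ be an uncountable set, and let $\Hil=\bigoplus_{j\in J}L^2(\nu)$. Let $L^\infty(\nu)$ act by multiplication on every summand, and put
\[
\A=L^\infty(\nu)+\mathcal K(\Hil),
\]
where $\mathcal K(\Hil)$ denotes the compact operators. This unital C*-algebra is locally finite-dimensional. Indeed, finitely many functions can be approximated by linear combinations of the indicator functions $p_1,\ldots,p_l$ of one finite partition. Finitely many compact operators can be approximated by operators supported on one finite-dimensional subspace $W$, which we may enlarge to be invariant under the $p_i$. The $p_i$ and the operators supported on $W$ then span a finite-dimensional C*-subalgebra.

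Regard $(A_t)$ as a family in $\A$, and let $B=b+C$ be any upper bound, with $b\in L^\infty(\nu)$ real and $C$ compact and Hermitian. The range of $C$ lies in countably many summands, so $C$ vanishes on some summand $j$. This summand reduces $B$ and all $A_t$, and on it we have $b\ge A_t$. Letting $t$ run through a countable dense set shows that $b\ge0$ almost everywhere. Let $R_j\in\mathcal K(\Hil)$ act as $R$ on the summand $j$ and as zero on the others. Since $b-R\ge-R\ge A_t$, the element $B-R_j\in\A$ is a smaller upper bound. So no upper bound is minimal, and (3) fails.
\end{proof}

In particular, in a unital locally subhomogeneous algebra, every Lipschitz curve $[0,1]\to\A^\sa$ has a minimal upper bound. For each $0<\alpha<1$, there is such an algebra containing an $\alpha$-H\"older curve with none. If no regularity beyond continuity is imposed, we get a complete answer for arbitrary algebras.

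\begin{corollary}\label{cor:countable}
Let $T$ be a non-empty compact metric space. Every continuous family indexed by $T$, in every unital C*-algebra, has a minimal upper bound if and only if $T$ is finite or countable.
\end{corollary}

\begin{proof}
If $T$ is finite or countable, apply Corollary \ref{cor:finite} to the range of the family. Otherwise, $T$ contains a Cantor set, which maps continuously onto $[0,1]^2$. By Tietze's theorem, so does $T$. Compose this map with a family indexed by $[0,1]^2$ that has no minimal upper bound, which exists by Theorem \ref{thm:threshold}.
\end{proof}

We close by comparing $\Max$ with the two selections suggested in \cite{hjpw}, namely minimizing the trace and minimizing the determinant. For positive matrices, the second corresponds to the ellipsoid of largest volume inside an intersection of ellipsoids. Neither satisfies an estimate like Theorem \ref{thm:max}.(2).

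\begin{example}\label{eg:tree}
For each even $h\ge2$, we construct two $6$-tuples of positive contractions of size $n=2^{h+1}-1$ whose corresponding members differ by at most $(2/3)^h$ in norm. Their upper bounds of least trace differ by at least $1/41$, and so do their upper bounds of least determinant.

Index the standard basis vectors $\e_v$ by the vertices of the binary tree with levels $0,\ldots,h$. Colour the edges with three colours so that adjacent edges have different colours. For $\sigma\in\{0,\frac1{40}\}$, put $x_\ell=1+\sigma(-\frac23)^\ell$, so that $2x_\ell+3x_{\ell+1}=5$. To an edge from a parent $p$ to a child $v$, attach the two vectors
\[
(\sqrt2\,\e_p\pm\sqrt3\,\e_v)/\sqrt5 .
\]
To a leaf $v$, attach the vector $x_h^{-1/2}\e_v$. For each colour $i$ and each sign, let $A_i^\pm$ be the sum of $\uu\uu^\ast$ over the vectors of that sign on the edges of colour $i$, and over the vectors on the leaves that meet no edge of colour $i$. The vectors in each sum have disjoint supports. So the six matrices are positive contractions, and they change by at most $(2/3)^h$ when $\sigma$ changes.

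Let $Y$ be the diagonal matrix with entry $1/x_\ell$ on level $\ell$. Its entry at the root is $1$ or $40/41$, according to $\sigma$. Every attached vector satisfies $\uu^\ast Y^{-1}\uu=1$, so $Y^{-1/2}A_i^\pm Y^{-1/2}$ is a projection and $Y$ is an upper bound. It remains to show that $Y$ is the unique minimizer of both the trace and the determinant.

For $m\in\{1,2\}$, put $b_\ell=x_\ell^{-m}$, so that $|b_\ell-1|<\frac1{20}$. The numbers
\[
\gamma_\ell=\sum_{j=0}^\ell(-\tfrac34)^jb_{\ell-j}\ge\tfrac14-\tfrac4{20}>0
\]
satisfy $\gamma_0=b_0$ and $\gamma_\ell+\frac34\gamma_{\ell-1}=b_\ell$. Give the weight $c_\uu=\frac58\gamma_\ell$ to both vectors on each edge from level $\ell$ to level $\ell+1$, and the weight $c_\uu=x_h\gamma_h$ to each leaf vector. The off-diagonal terms cancel, and we obtain
\[
\sum_\uu c_\uu\,\uu\uu^\ast=Y^m .
\]

Let $Z$ be any upper bound. Take $m=2$ and put $\z=Y^{-1}\uu$, so that $\sum c_\uu\z\z^\ast=\Id$. If $\uu$ occurs in $A_i^\pm$, then $A_i^\pm\z=\uu=Y\z$. Hence $\z^\ast Z\z\ge\z^\ast Y\z$, with equality only if $Z\z=Y\z$. Summing gives $\tr Z\ge\tr Y$, with equality only for $Z=Y$.

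Now take $m=1$. Since $Z\ge\uu\uu^\ast$ for every $\uu$ and these vectors span the space, we have $Z>0$ and $\uu^\ast Z^{-1}\uu\le1=\uu^\ast Y^{-1}\uu$. Summing gives $\tr(Z^{-1}Y)\le n$. By the arithmetic-geometric mean inequality, $\det Z\ge\det Y$, with equality only for $Z=Y$.
\end{example}

\section{Conclusion} \label{sec:conclusion}

Although a noncommutative C*-algebra is never a lattice, each of its non-empty finite or countable compact sets of Hermitian elements has a minimal upper bound. For $k$ contractions, Algorithm \ref{alg:main} selects one with convergence and continuity estimates that do not involve the dimension. For Lipschitz families, zero logarithmic capacity of the index space is sufficient in every unital C*-algebra, and zero Newtonian capacity is the exact condition for the class of unital locally subhomogeneous algebras.

The main open question is whether zero Newtonian capacity is sufficient in every unital C*-algebra. We do not know this even for $T=[0,1]$. It would follow if Lemma \ref{lem:centre} held without local subhomogeneity. A second question concerns separability. The proof of Theorem \ref{thm:threshold} shows that \emph{universally} minimal upper bounds can fail to exist in separable commutative algebras, but our algebras with no minimal upper bound at all are nonseparable. Does every non-empty compact set of Hermitian elements of a separable C*-algebra have a minimal upper bound? Finally, it would be useful to know whether some selection of minimal upper bounds for $k$ matrices is H\"older continuous, uniformly in their size, with an exponent that does not depend on $k$.

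\end{document}
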